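# Lipschitz Bounds for Distributional Gaussian Process Layers via the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that detect out-of-distribution inputs from distances between hidden representations need to control how far each layer stretches those distances. For the Distributional Gaussian Process layers of Popescu et al. (2022), this control is a Lipschitz bound in squared Wasserstein-2 distance, stated on an annulus with an explicit constant $L$. We give a short linear-algebra proof that an activation with $M$ inducing points satisfies the bound with constant $ML/8$ for all pairs of inputs. The factor $M/8$ is optimal. The published statement places no restriction on $M$, and in that generality it is false. We prove it for every $M\le 9$ and give a counterexample for every $M\ge 10$. We also give short proofs of the accompanying affine bound, with a better constant, and of a corrected feature-collapse criterion.

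**Keywords:** Gaussian Processes, Wasserstein Distance, Lipschitz Continuity

## 1 Introduction

A predictor can use distance from the training data as a measure of uncertainty only if its hidden layers respect distances (Liu et al., 2020). With medical image segmentation in view, Popescu et al. (2021, 2022) built a network whose hidden features are Gaussian measures. Each layer applies an affine operator and then a sparse Distributional Gaussian Process (DistGP), which serves as the activation. Their main theoretical result is a Lipschitz bound for this activation. In this paper we simplify its proof and determine when it holds.

### 1.1 The existing argument for DistGP activations

The proof in Popescu et al. (2022, Appendix A) replaces the inducing set by a single point and assumes that one of the two inputs lies on that point. It then takes logarithms, bounds the exponential by a polynomial, and absorbs the resulting terms using the two radii of an annulus. The reduction to one inducing point loses a factor of order $M$. Our argument needs none of these steps.

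### 1.2 Regularity of Gaussian Process predictions

For exact Gaussian Process regression, Lederer et al. (2019) bound the Lipschitz constant of the posterior mean by Cauchy–Schwarz, and we treat the mean in the same way. For the standard deviation they obtain a square-root modulus of continuity. Luo et al. (2026) adapt this analysis to Wasserstein-type kernels, taking a modulus of continuity for the standard deviation as a hypothesis.

The argument closest to ours is that of Curi et al. (2020, Appendix G). They write the exact posterior standard deviation as a weighted norm of a feature vector and deduce that it is Lipschitz in the kernel metric. We borrow this idea. Used directly, it gives a constant proportional to the largest eigenvalue of the weight matrix. That constant remains positive when the posterior equals the prior, where $L=0$, so it cannot give the bound we want.

One further step is enough. All feature vectors have the same length, so the smallest eigenvalue can be subtracted first. This shift, and the restriction to a plane used in Appendix B, are familiar from perturbation bounds for Rayleigh quotients (Knyazev and Argentati, 2006; Zhu et al., 2013). Our proofs do not invoke any result from the papers named in this section.

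### 1.3 Contributions

- We prove a global Lipschitz bound for DistGP activations with any number of inducing points (Proposition 1).
- We show that its dependence on $M$ is optimal, and that the published bound holds for all models with $M$ inducing points exactly when $M\le9$ (Proposition 2).
- We remove a dimensional factor from the affine bound (Proposition 3), and we shorten and correct the feature-collapse argument (Proposition 4).

## 2 Background

This section fixes the kernel, the activation and the statement to be examined. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1 Kernels on Gaussian measures

For Gaussians on the line (Dowson and Landau, 1982),

$$W_2^2\big(\mathcal N(c,s^2),\mathcal N(c',s'^2)\big)=(c-c')^2+(s-s')^2,\qquad s,s'\ge0. \tag{1}$$

For a Gaussian $\mu$ on $\mathbb R^D$, let $\theta(\mu)\in\mathbb R^{2D}$ list its marginal means and standard deviations. A coupling of two measures also couples their marginals, so

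$$\|\theta(\mu)-\theta(\nu)\|\le W_2(\mu,\nu). \tag{2}$$

Equality holds for diagonal covariances, which are the ones the network propagates.

The Wasserstein-2 kernel of Bachoc et al. (2018), multiplied over coordinates, is

$$k(\mu,\nu)=\sigma^2\exp\big(-\|\theta(\mu)-\theta(\nu)\|^2/l^2\big).$$

It is an ordinary squared exponential kernel in $\theta$ and is therefore positive semidefinite. Beyond this, our upper bounds use only

$$k(\mu,\mu)=\sigma^2,\qquad k(\mu,\nu)\ge\sigma^2e^{-W_2^2(\mu,\nu)/l^2}. \tag{3}$$

They thus also cover one lengthscale per coordinate, with $l$ the smallest of them.

### 2.2 Sparse variational DistGP activations

Take Gaussian measures $z_1,\dots,z_M$ as inducing points, with invertible kernel matrix $K=(k(z_i,z_j))_{i,j}$. Give the inducing values the variational distribution $\mathcal N(m,S)$, where $S\succeq0$ is arbitrary. Write

$$k_\mu=(k(z_i,\mu))_{i=1}^M,\qquad \alpha=K^{-1}m,\qquad B=K^{-1}(K-S)K^{-1}.$$

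The activation sends $\mu$ to the usual sparse predictive distribution (Titsias, 2009; Hensman et al., 2013):

$$F(\mu)=\mathcal N\big(\alpha^\top k_\mu,\ s(\mu)^2\big),\qquad s(\mu)^2=\sigma^2-k_\mu^\top Bk_\mu .$$

### 2.3 The published bound

Set

$$\Gamma=\|\alpha\|^2+\|B\|,\qquad L=\Big(\frac{4\sigma^2}{l}\Big)^2\Gamma .$$

The first proposition of Popescu et al. (2022, Section 3.3) asserts that

$$W_2^2(F(\mu),F(\nu))\le L\,W_2^2(\mu,\nu)\qquad\text{whenever}\qquad \frac18\le \frac{W_2^2(\mu,\nu)}{l^2}\le1. \tag{4}$$

Their statement writes $W_2$ without the square, but their proof uses that symbol for the squared distance, and we follow the proof. The unsquared reading already fails for $M=1$. Take $\sigma=l=S=1$, $m=1/100$, $\mu=z_1=\mathcal N(0,1)$ and $\nu=\mathcal N(1,1)$. The inputs are at distance $1$ and the outputs are at distance $(1-e^{-1})/100$, which exceeds $L=0.0016$.

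## 3 Lipschitz Continuity of DistGP Layers

### 3.1 Bounding the activation globally

Our main result needs no assumption on the positions of the inputs or of the inducing points.

**Proposition 1.** *For every DistGP activation $F$ with $M$ inducing points and all Gaussian inputs $\mu,\nu$,*

$$W_2^2(F(\mu),F(\nu))\le\frac M8\,L\,W_2^2(\mu,\nu).$$

Appendix A contains the proof.

**Remark.** For $M\le8$ this gives (4) without the annulus. In the case $M=1$, which the original argument addresses, it also divides the constant by eight. If only (4) is wanted for $M=1$, one line suffices. Since $k_\mu,k_\nu\in[0,\sigma^2]$ and $(s-s')^2\le|s^2-s'^2|$ for $s,s'\ge0$, on the annulus we have

$$W_2^2(F(\mu),F(\nu))\le\alpha^2(k_\mu-k_\nu)^2+|B|\,|k_\mu^2-k_\nu^2|\le\sigma^4\Gamma\le L\,W_2^2(\mu,\nu).$$

**Remark.** The proof also allows $M$ to be replaced by $2\|K\|/\sigma^2$. Hence the published constant is valid globally, for any number of inducing points, whenever $\|K\|\le4\sigma^2$.

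### 3.2 Finding the range of the published constant

The dependence on $M$ cannot be removed, because nearly coincident inducing points reinforce one another.

**Proposition 2.**

*(a) If $W_2^2(\mu,\nu)\ge l^2/8$, Proposition 1 holds with $M/9$ in place of $M/8$. In particular, (4) holds whenever $M\le9$.*

*(b) For every $M\ge10$, (4) fails for some activation with $S\succ0$, even with $\mu$ equal to an inducing point.*

*(c) For every $M$, the factor $M/8$ in Proposition 1 is the smallest possible.*

Appendix B contains the proof.

### 3.3 Bounding the affine operator

Let $A\in\mathbb R^{C\times D}$, and let $\mu$ be a Gaussian on $\mathbb R^C$ with $\theta(\mu)=(c,s)$. The affine operator returns the diagonal Gaussian $f_A(\mu)$ whose $j$-th coordinate has mean $\sum_iA_{ij}c_i$ and variance $\sum_iA_{ij}^2s_i^2$.

**Proposition 3.** *For all Gaussian $\mu,\nu$ on $\mathbb R^C$,*

$$W_2^2(f_A(\mu),f_A(\nu))\le\|A\|^2\,W_2^2(\mu,\nu).$$

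Appendix A contains the proof.

**Remark.** The second proposition of Popescu et al. (2022, Section 3.3) is the case $D=1$ with the larger constant $\sqrt C\|A\|^2$. Together, Propositions 1 and 3 bound the complete map $F\circ f_A$ on a patch with constant $ML\|A\|^2/8$. Both bounds are global, so they compose without any condition on the intermediate distances.

### 3.4 Feature collapse under the prior

The remaining proposition of Popescu et al. (2022, Section 3.4) concerns the prior at large depth. We use the model and conditions in the form derived in their Appendix B.

Fix two inputs $x,x^*$. Layer $n$ has output $u_n\in\mathbb R^{D_n}$ and a deterministic scalar mean function $g_n$. Put $\delta_n=g_n(x)-g_n(x^*)$. For $n\ge2$:

- The means satisfy $g_n=(\mathbf 1^\top\tilde W_n)\,g_{n-1}$, where $\tilde W_n\in\mathbb R^{N_n}$ lists the normalised affine weights.
- Each pair $(u_n^j(x),u_n^j(x^*))$ is Gaussian, with means $g_n(x),g_n(x^*)$, variances $\sigma_n^2$ and covariance $\sigma_n^2\exp(-\delta_{n-1}^2/(2l_n^2))$.

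With $q_n=N_n\|\tilde W_n\|^2$, their conditions read

$$\text{(i)}\quad D_nq_n\le1,\qquad\qquad\text{(ii)}\quad q_n+\frac{\sigma_n^2}{2l_n^2}\le1 .$$

Their displayed proposition writes $D_n$ in place of $N_n$. Condition (ii) concerns the output layer, and each layer $n$ is the output layer of the network of depth $n$.

**Proposition 4.** *Suppose that (ii) holds for all $n\ge2$ and that*

$$\sum_{n\ge2}D_n\prod_{j=2}^{n-1}q_j<\infty. \tag{5}$$

*Then $\|u_n(x)-u_n(x^*)\|\to0$ almost surely. Condition (i) implies (5) when the widths $D_n$ are bounded and at least $2$. Conditions (i) and (ii) alone do not imply collapse.*

Appendix C contains the proof.

## 4 Discussion & Conclusion

In feature space, the predictive mean is a linear function and the predictive standard deviation is the length of an affine function. The Lipschitz bound then follows from Cauchy–Schwarz and the triangle inequality.

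We have not proved (4) for unrestricted $M$, because it is false there. We have proved it for every $M$ for which it is true, and Proposition 1 replaces it for all $M$. The qualitative claim of Popescu et al. (2022), that their layers are Lipschitz, is thereby confirmed and made global. Their experiments use $M=250$, so $L$ need not be a valid constant for those models without further information on $K$. Our counterexample is a worst case and says nothing about whether their trained networks exceed it.

## Appendix A. Proving the global bounds

**Proof of Proposition 1.** The kernel matrix of $z_1,\dots,z_M,\mu,\nu$ is the Gram matrix of some vectors $\phi_1,\dots,\phi_M,x,y\in\mathbb R^{M+2}$, each of length $\sigma$. Let $\Phi$ have rows $\phi_i^\top$, so that $K=\Phi\Phi^\top$, $k_\mu=\Phi x$, $k_\nu=\Phi y$ and $\|\Phi\|_F^2=M\sigma^2$. Then $s(\mu)^2=x^\top Vx$ and $s(\nu)^2=y^\top Vy$, where

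$$V=I-\Phi^\top B\Phi=(I-\Phi^\top K^{-1}\Phi)+\Phi^\top K^{-1}SK^{-1}\Phi .$$

The bracket is an orthogonal projection, so $V\succeq0$. Let $0\le a\le b$ be the smallest and largest eigenvalues of $V$, with orthonormal eigenvectors $e_1,e_2$. Then

$$b-a=(\Phi e_1)^\top B(\Phi e_1)-(\Phi e_2)^\top B(\Phi e_2)\le\|B\|\big(\|\Phi e_1\|^2+\|\Phi e_2\|^2\big)\le M\sigma^2\|B\|. \tag{6}$$

Put $R=(V-aI)^{1/2}$, so that $\|R\|^2=b-a$. The numbers $s(\mu)$ and $s(\nu)$ are the lengths of the vectors $(\sigma\sqrt a,\,Rx)$ and $(\sigma\sqrt a,\,Ry)$. By the triangle inequality they differ by at most $\|R(x-y)\|$. Hence (1), Cauchy–Schwarz and (6) give

$$W_2^2(F(\mu),F(\nu))\le\big(\alpha^\top\Phi(x-y)\big)^2+\|R(x-y)\|^2\le M\sigma^2\,\Gamma\,\|x-y\|^2. \tag{7}$$

Finally, (3) and $1-e^{-t}\le t$ give $\|x-y\|^2=2\sigma^2-2k(\mu,\nu)\le2\sigma^2W_2^2(\mu,\nu)/l^2$. The resulting constant is $2M\sigma^4\Gamma/l^2=ML/8$. ∎

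Since $\|\Phi\|^2=\|K\|$, both (6) and (7) also hold with $2\|K\|$ in place of $M\sigma^2$. This proves the second remark of Section 3.1.

**Proof of Proposition 3.** Let $\theta(\mu)=(c,s)$ and $\theta(\nu)=(c',s')$. The $j$-th standard deviation of $f_A(\mu)$ is the length of the vector $(A_{ij}s_i)_i$. The triangle inequality therefore gives

$$W_2^2(f_A(\mu),f_A(\nu))\le\|A^\top(c-c')\|^2+\sum_i(s_i-s_i')^2\sum_jA_{ij}^2 .$$

Every row of $A$ has length at most $\|A\|$, so the right side is at most $\|A\|^2\|\theta(\mu)-\theta(\nu)\|^2$. Now apply (2). ∎

## Appendix B. Deriving the threshold of nine inducing points

We use the numerical bounds

$$\frac15<1-e^{-1/4}<\frac29. \tag{8}$$

They follow from $e^{1/4}>\frac54$ and $e^{-1/4}>1-\frac14+\frac1{32}-\frac1{384}>\frac79$.

**Proof of Proposition 2(a).** Keep $x,y,\Phi,V$ from Appendix A, and put $\rho=k(\mu,\nu)/\sigma^2\in(0,1]$. For any vector $w$, write $p=w^\top x$ and $q=w^\top y$. The Gram determinant of $x,y,w$ is nonnegative, which gives the second inequality in

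$$(|p|-|q|)^2\le p^2+q^2-2\rho pq\le\sigma^2(1-\rho^2)\|w\|^2. \tag{9}$$

For the means, take $w=\phi_i$ and sum over $i$. Kernel values are positive, so this yields $\|k_\mu-k_\nu\|^2\le M\sigma^4(1-\rho^2)$.

For the standard deviations, restrict the quadratic form $V$ to a two-dimensional subspace containing $x$ and $y$. Let $0\le a\le b$ and $e_1,e_2$ now be the eigenvalues and orthonormal eigenvectors of this restriction. Inequality (6) still holds, since $e_1^\top Ve_1=a$ and $e_2^\top Ve_2=b$. The number $s(\mu)$ is the length of $(\sigma\sqrt a,\ \sqrt{b-a}\,|e_2^\top x|)$, and likewise for $s(\nu)$. By the triangle inequality, (6) and (9),

$$(s(\mu)-s(\nu))^2\le(b-a)\big(|e_2^\top x|-|e_2^\top y|\big)^2\le M\sigma^4\|B\|(1-\rho^2).$$

Put $t=W_2^2(\mu,\nu)/l^2$. Adding the mean and standard deviation terms, and using $\rho\ge e^{-t}$, we obtain

$$W_2^2(F(\mu),F(\nu))\le M\sigma^4\Gamma\,(1-e^{-2t}).$$

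By concavity, $(1-e^{-2t})/t$ is decreasing. For $t\ge1/8$, (8) therefore gives $1-e^{-2t}\le16t/9$, which is the claim. ∎

**Proof of Proposition 2(b) and (c).** Let $\sigma=l=1$. For $\varepsilon,t>0$, take

$$z_i=\mathcal N((i-1)\varepsilon,1),\qquad\mu=z_1,\qquad\nu=\mathcal N(\sqrt t,1),$$

so that $W_2^2(\mu,\nu)=t$. The matrix $K$ is a squared exponential kernel matrix at distinct points, so $K\succ0$. With $w=(1/M,\dots,1/M)^\top$, set

$$m=0,\qquad S=K-Kww^\top K.$$

By Cauchy–Schwarz, $S\succeq(1-w^\top Kw)K$. The number $w^\top Kw$ is the average entry of $K$, so it is at most $1$, and less than $1$ if $M\ge2$. Thus $S\succeq0$, and $S\succ0$ if $M\ge2$.

Here $\alpha=0$ and $B=ww^\top$, so $L=16/M$. As $\varepsilon\to0$, we have $w^\top k_\mu\to1$ and $w^\top k_\nu\to e^{-t}$. Hence $s(\mu)^2\to0$ and $s(\nu)^2\to1-e^{-2t}$, and so

$$W_2^2(F(\mu),F(\nu))\longrightarrow1-e^{-2t}.$$

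For (b), take $t=1/8$. If $M\ge10$, then $Lt=2/M\le1/5<1-e^{-1/4}$ by (8). So (4) fails for all sufficiently small $\varepsilon$.

For (c), the bound of Proposition 1 equals $2t$ in this example, and $(1-e^{-2t})/(2t)\to1$ as $t\to0$. ∎

## Appendix C. Establishing feature collapse

**Proof of Proposition 4.** The second-moment computation is that of Popescu et al. (2022), in the manner of Dunlop et al. (2018). Summing the moments replaces their Markov and Borel–Cantelli steps.

Put $\Delta_n=u_n(x)-u_n(x^*)$. Cauchy–Schwarz gives $\delta_n^2\le q_n\delta_{n-1}^2$. Using $1-e^{-t}\le t$ and then (ii),

$$\mathbb E\|\Delta_n\|^2=D_n\Big[\delta_n^2+2\sigma_n^2\big(1-e^{-\delta_{n-1}^2/(2l_n^2)}\big)\Big]\le D_n\Big(q_n+\frac{\sigma_n^2}{l_n^2}\Big)\delta_{n-1}^2\le2\delta_1^2D_n\prod_{j=2}^{n-1}q_j .$$

By (5), the sum $\sum_{n\ge2}\|\Delta_n\|^2$ has finite expectation. It is therefore finite almost surely, and its terms tend to zero.

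If the widths are bounded and at least $2$, then (i) gives $q_n\le1/2$, and (5) follows.

For the last assertion, take $D_n=N_n=l_n=1$ and $\delta_1=1$, with $\tilde W_n=\sqrt{1-n^{-2}}$ and $\sigma_n^2=2n^{-2}$ for $n\ge2$. Both (i) and (ii) hold, while

$$\delta_n^2=\prod_{j=2}^n(1-j^{-2})=\frac{n+1}{2n}>\frac12 .$$

Since $\Delta_n$ is Gaussian with mean $\delta_n$, we have $P(|\Delta_n|\ge1/\sqrt2)\ge1/2$ for every $n\ge2$. Thus $\Delta_n$ does not tend to zero even in probability. ∎
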